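# A short proof of the turnpike property in the maximum hands-off control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the turnpike theorem of Sakamoto and Nagahara. The hypotheses are theirs: the linear system has no eigenvalue on the imaginary axis and is controllable from each input, the initial state lies in the stable subspace, the terminal state lies in the unstable subspace, and the horizon is large. The maximum hands-off control is obtained by minimizing one function on a finite-dimensional space. A single inequality shows that a minimizer exists and is bounded independently of the horizon, and this bound gives the turnpike inequality. The proof also shows that the control is unique and is active for an exponentially short time.

## I. Introduction

In many control systems it is desirable to leave the actuators switched off for as long as possible. The maximum hands-off control of Nagahara, Quevedo and Nešić [2] formalizes this aim: among the bounded inputs that perform a given transfer, it has the support of least measure. This cost is neither convex nor continuous, and it is usually studied through the minimum-fuel ($L^1$) problem [3].

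Over a long horizon, optimal trajectories often stay close to a steady state except near the two ends. This turnpike phenomenon has been explained by dichotomies of the optimality system [4], [5] and by observability estimates [6]. Sakamoto and Nagahara [1] obtained a turnpike theorem for the maximum hands-off control of a hyperbolic linear system, controllable from each input, that is steered from its stable subspace to its unstable subspace. Their argument, the only one known to us, has four stages:

1. existence of an $L^1$ optimal control by weak compactness;
2. the equivalence of $L^1$ and hands-off optimality [2];
3. the maximum principle;
4. a theorem on invariant manifolds [7] that rests on the $\lambda$-lemma.

In this paper, we prove the whole theorem without any of these stages. We minimize an explicit function of the adjoint state, read the control off the minimizer, and verify optimality by a pointwise inequality. Only linear algebra, calculus and dominated convergence are used. The proof also avoids a transversality condition that fails in the original argument (Remark IV.1).

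The ingredients have precedents. Constructing controls by optimizing over adjoint states goes back to Neustadt [8] and Lions [9]. The closest version is that of Biccari and Zuazua [10], who obtain finite-valued controls from piecewise linear dual integrands, with coercivity coming from observability. Pointwise maximization for the support cost appears in [11], [12]. Agrachev and Kazandjian [13, Theorem 3] study $L^1$ optimal stabilization of hyperbolic systems, and use a horizon-independent bound on the adjoint to show that the control eventually vanishes. They reach that bound through weak compactness, the maximum principle and a contradiction argument. Our observation is that, if the adjoint is measured at both ends of the horizon, the one estimate (7) below gives existence and the uniform bound together.

Section II states the problem and two facts on the adjoint equation. Section III constructs the optimal control, and §IV proves the turnpike theorem. Section V treats an example.

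## II. The problem and the adjoint equation

Consider the system

$$\dot x=Ax+Bu,\qquad x(0)=x_0,\tag{1}$$

with $A\in\mathbb R^{n\times n}$ and $B=[b_1,\dots,b_m]\in\mathbb R^{n\times m}$. We write $|w|=\sum_j|w_j|$; another norm would only change the constants in the theorems. A control is a measurable map $u:[0,T]\to[-1,1]^m$, and controls that agree almost everywhere are identified. A control is *feasible* if $x(T)=x_f$.

**Problem 1 (Maximum hands-off control).** Given $T>0$ and $x_0,x_f\in\mathbb R^n$, minimize $J[u]=\int_0^T\ell(u(t))\,dt$ over the feasible controls, where either

- (a) $\ell(0)=0$ and $\ell(v)=1$ for $v\ne0$, or
- (b) $\ell(v)$ is the number of nonzero entries of $v$.

Case (a) measures the support of $u$, and case (b) adds the measures of the supports of its components. Both conventions are in use, and we treat them together.

Let $\mathscr L^-(A)$ and $\mathscr L^+(A)$ be the stable and unstable subspaces of $A$, as in the proofs and the example of [1]. The hypotheses of the theorem in [1] are the following.

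**Assumption 1.** $A$ has no eigenvalue on the imaginary axis, every pair $(A,b_j)$ is controllable, $x_0\in\mathscr L^-(A)$ and $x_f\in\mathscr L^+(A)$.

Fix any $a>0$ such that $a<|\operatorname{Re}\lambda|$ for all eigenvalues $\lambda$ of $A$. The letter $C$ denotes positive constants that depend only on $A,B,a,x_0,x_f$. In particular,

$$|e^{At}x_0|+|e^{-At}x_f|\le Ce^{-at}\qquad(t\ge0).\tag{2}$$

For $w\in\mathbb R^m$, put

$$H(w)=\max_{v\in[-1,1]^m}\{v^\top w-\ell(v)\}.\tag{3}$$

In case (a), comparing $v=0$ with the componentwise sign $v=\operatorname{sgn}w$ gives $H(w)=\max(|w|-1,0)$. A maximizer is $\sigma(w)=\operatorname{sgn}w$ if $|w|>1$, and $\sigma(w)=0$ otherwise. In case (b), $\sigma$ is defined by applying this rule to each component separately, and $H(w)=\sum_j\max(|w_j|-1,0)$. In both cases $H$ is Lipschitz, $H(0)=0$, and

$$H(w)\ge0,\qquad H(w)\ge|w|-m,\qquad|\sigma(w)|\le m|w|.\tag{4}$$

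Call $w$ *regular* if $w=0$, or if all $w_j\neq0$ and $v^\top w\ne1$ for all $v\in\{-1,0,1\}^m$. At a regular point we have $|w|\ne1$ and $|w_j|\neq1$ for all $j$. Thus $\sigma(w)$ is the only maximizer in (3), and $\sigma$ is constant near $w$. Hence $H$ is affine near $w$, with gradient $\sigma(w)$.

Let $\mathcal P$ be the $n$-dimensional space of solutions of $\dot p=-A^\top p$ on $[0,T]$, with the norm

$$\|p\|=|p(0)|+|p(T)|.$$

The next proposition contains the classical observability and normality arguments (cf. [3]).

**Proposition II.1.** *Let Assumption 1 hold, and let $T\ge2$ and $p\in\mathcal P$.*

*(i) $\int_{[0,1]\cup[T-1,T]}|B^\top p|\,dt\ge c\|p\|$, where $c>0$ depends only on $A$ and $B$.*

*(ii) $B^\top p(t)$ is regular for all but finitely many $t\in[0,T]$.*

*Proof.* We may assume $p\ne0$. Then $b_j^\top p$ cannot vanish on an interval, since differentiation would give $(A^kb_j)^\top p=0$ there for all $k\ge0$, contrary to controllability. So the two maps $\xi\mapsto\int_0^1|B^\top e^{\mp A^\top s}\xi|\,ds$ are norms on $\mathbb R^n$, and both are at least $c|\xi|$ for some $c>0$. Taking $\xi=p(0)$ and $\xi=p(T)$, respectively, gives (i).

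Let $\chi$ be the characteristic polynomial of $A$. By the Cayley–Hamilton theorem, $\chi(-d/dt)$ annihilates $p$. It does not annihilate the constant $1$, because $\chi(0)\ne0$. Thus none of the finitely many analytic functions $b_j^\top p$ and $v^\top B^\top p-1$, $v\in\{-1,0,1\}^m$, is identically zero. Each has finitely many zeros in $[0,T]$, which gives (ii). ∎

## III. Existence of the maximum hands-off control

For $p\in\mathcal P$, define

$$L(p)=p(T)^\top x_f-p(0)^\top x_0,\qquad \Phi(p)=\int_0^TH(B^\top p)\,dt-L(p).$$

For any control $u$ and any $q\in\mathcal P$, integrating $\frac{d}{dt}(q^\top x)=u^\top B^\top q$ gives

$$\int_0^Tu^\top B^\top q\,dt=L(q)+q(T)^\top(x(T)-x_f).$$

Since $q(T)$ is arbitrary, $u$ is feasible if and only if

$$\int_0^Tu^\top B^\top q\,dt=L(q)\quad\text{for all }q\in\mathcal P.\tag{5}$$

**Theorem III.1.** *Under Assumption 1, for all sufficiently large $T$, the function $\Phi$ has a minimizer $p_T$, and $u_T=\sigma(B^\top p_T)$ is the unique solution of Problem 1. Moreover,*

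$$\|p_T\|\le C,\qquad J[u_T]\le Ce^{-aT}.$$

*Proof.* (Step 1: a bounded minimizer.) Since $p(T)=e^{-A^\top T}p(0)$, estimate (2) gives

$$|L(p)|=\big|p(0)^\top e^{-AT}x_f-p(T)^\top e^{AT}x_0\big|\le Ce^{-aT}\|p\|.\tag{6}$$

Take $T\ge2$ so large that this factor $Ce^{-aT}$ is at most $c/2$. Use $H(w)\ge|w|-m$ on $[0,1]\cup[T-1,T]$, and $H\ge0$ elsewhere. Proposition II.1(i) yields

$$\Phi(p)\ge\frac c2\|p\|-2m.\tag{7}$$

So the continuous function $\Phi$ attains its minimum at some $p_T$. Since $\Phi(p_T)\le\Phi(0)=0$, we have $\|p_T\|\le4m/c$.

(Step 2: feasibility.) Put $w=B^\top p_T$. By Proposition II.1(ii), $H$ has gradient $u_T(t)$ at $w(t)$ for almost every $t$. As $H$ is Lipschitz, dominated convergence gives, for every $q\in\mathcal P$,

$$0=\frac d{d\varepsilon}\Phi(p_T+\varepsilon q)\Big|_{\varepsilon=0}=\int_0^Tu_T^\top B^\top q\,dt-L(q).$$

This is (5), so $u_T$ is feasible.

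(Step 3: optimality.) For every feasible $u$, (3) and (5) give

$$J[u]\ge\int_0^T\big(u^\top w-H(w)\big)\,dt=L(p_T)-\int_0^TH(w)\,dt.$$

The right side does not depend on $u$. Equality holds exactly when $u(t)$ attains the maximum defining $H(w(t))$ for almost every $t$. By regularity, this means $u=u_T$. Hence $u_T$ is the unique optimal control. Finally, $H\ge0$, (6) and Step 1 give $J[u_T]\le L(p_T)\le Ce^{-aT}$. ∎

By Proposition II.1(ii), $u_T$ switches only finitely often. The theorem therefore remains true if supports are taken to be closed sets: this leaves the cost of $u_T$ unchanged and lowers the cost of no other control.

## IV. Turnpike phenomenon in maximum hands-off control

### A. Review of the linear dichotomy estimate

Let $M$ be $A$ or $-A^\top$, and let $P_s$ and $P_u$ be its stable and unstable spectral projections. For $t\ge0$, the matrices $e^{Mt}P_s$ and $e^{-Mt}P_u$ have norm at most $Ce^{-at}$. Suppose $\dot y=My+f$ on $[0,T]$. Solving forward for $P_sy$ and backward for $P_uy$ gives

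$$
\begin{aligned}
y(t)={}&e^{Mt}P_sy(0)+\int_0^te^{M(t-\tau)}P_sf(\tau)\,d\tau\\
&+e^{M(t-T)}P_uy(T)-\int_t^Te^{M(t-\tau)}P_uf(\tau)\,d\tau.
\end{aligned}
$$

Therefore

$$|y(t)|\le C\Big(e^{-at}|y(0)|+e^{-a(T-t)}|y(T)|+\|f\|_{L^1}\Big).\tag{8}$$

### B. Turnpike analysis

Two half-line versions of Problem 1 describe the limit $T\to\infty$. The first, on $[0,\infty)$, asks for $x(0)=x_0$ and $x(+\infty)=0$. The second, on $(-\infty,0]$, asks for $x(-\infty)=0$ and $x(0)=x_f$. By (2), the free motions $e^{At}x_0$ and $e^{At}x_f$ perform these transfers at no cost. So in each problem the unique maximum hands-off control is zero. These are also the limits identified in [1], where they appear as the extremals through $(x,p)=(x_0,0)$ and $(x_f,0)$.

We now prove the theorem of [1], with uniqueness and a rate of convergence added.

**Theorem IV.1.** *Under Assumption 1, there are $T_0,K>0$ such that, for every $T\ge T_0$, Problem 1 has a unique solution $u_T$. This control and its state $x_T$ satisfy*

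$$|u_T(t)|+|x_T(t)|\le K\big[e^{-at}+e^{-a(T-t)}\big]\qquad(0\le t\le T)\tag{9}$$

*and*

$$\|u_T\|_{L^1}+\max_{0\le t\le T}\big|x_T(t)-e^{At}x_0-e^{A(t-T)}x_f\big|\le Ke^{-aT}.\tag{10}$$

*In particular, as $T\to\infty$, the control $u_T$ on $[0,T/2]$ tends to the maximum hands-off control from $x_0$ to the origin, and $u_T(T+\cdot)$ on $[-T/2,0]$ tends to the one from the origin to $x_f$. On these intervals, the control errors tend to zero in $L^1$ and the state errors tend to zero uniformly.*

*Proof.* Take $p_T$ and $u_T=\sigma(B^\top p_T)$ from Theorem III.1.

(Step 1: the control.) Apply (8) to $p_T$, with $f=0$. Together with (4) and $\|p_T\|\le C$, this gives

$$|u_T(t)|\le m|B^\top p_T(t)|\le C\big[e^{-at}+e^{-a(T-t)}\big].$$

Also $\|u_T\|_{L^1}\le mJ[u_T]\le Ce^{-aT}$.

(Step 2: the state.) The function $y(t)=x_T(t)-e^{At}x_0-e^{A(t-T)}x_f$ satisfies

$$\dot y=Ay+Bu_T,\qquad y(0)=-e^{-AT}x_f,\qquad y(T)=-e^{AT}x_0.$$

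By (8), (2) and Step 1, $|y(t)|\le Ce^{-aT}$, which proves (10). Since $e^{-aT}\le e^{-at}$, estimate (2) now gives the bound on $x_T$ in (9).

The last assertion follows from (10), because $|e^{A(t-T)}x_f|\le Ce^{-aT/2}$ for $t\le T/2$, and $|e^{At}x_0|\le Ce^{-aT/2}$ for $t\ge T/2$. ∎

**Remark IV.1.**

1. The entries of $u_T$ belong to $\{-1,0,1\}$. So (9) forces $u_T=0$ on $[\tau,T-\tau]$ as soon as $2Ke^{-a\tau}<1$.
2. Unless $x_0=x_f=0$, the zero control is infeasible for every finite $T$, since $e^{AT}x_0\in\mathscr L^-(A)$ and $x_f\in\mathscr L^+(A)$. The controls then converge in every $L^r$ with $1\le r<\infty$, but $\|u_T\|_{L^\infty}$ does not tend to zero.
3. The argument in [1] concludes that both endpoint values of the adjoint tend to zero. By (8), the control would then vanish identically for large $T$, which item 2 excludes unless $x_0=x_f=0$. The difficulty is the required transversality of the disc $\{x_0\}\times\{|p|<\rho\}$ to the stable manifold. Near $(x_0,0)$ both sets lie in $\mathscr L^-(A)\times\mathbb R^n$, so transversality fails if $A$ has an unstable eigenvalue. It fails likewise at $(x_f,0)$ if $A$ has a stable one. The statement of the theorem is unaffected, since boundedness of the adjoint is enough.

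## V. Example

The system simulated in [1] is

$$A=\begin{bmatrix}1&1\\0&-1\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad x_0=\begin{bmatrix}1\\-2\end{bmatrix},\quad x_f=\begin{bmatrix}1\\0\end{bmatrix}.$$

Here $B^\top p$ ranges over all linear combinations of $e^t$ and $e^{-t}$, and (5) becomes

$$\int_0^Te^tu\,dt=2,\qquad\int_0^Te^{-t}u\,dt=\tfrac23e^{-T}.\tag{11}$$

For $0<t_1<t_2<T$, choose $p$ with

$$B^\top p(t)=\frac{\cosh\big(t-\frac{t_1+t_2}2\big)}{\cosh\frac{t_2-t_1}2}.$$

Then $\sigma(B^\top p)$ equals $0$ on $[t_1,t_2]$ and $1$ elsewhere. By Step 3 in the proof of Theorem III.1, this control is optimal whenever it is feasible, that is, whenever

$$e^{t_2}-e^{t_1}=e^T-3,\qquad e^{-t_1}-e^{-t_2}=1-\tfrac53e^{-T}.$$

These conditions reduce to a quadratic equation for $e^{t_1}$. For $T=2$ they give $t_1\approx0.042$ and $t_2\approx1.692$, close to the values $0.046$ and $1.69$ computed numerically in [1].

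The second equation in (11) also gives $\|u_T\|_{L^1}\ge\frac23e^{-T}$. So in this example (10) holds for every $0<a<1$ and for no $a>1$.

## VI. Conclusions

We have proved the turnpike theorem for the maximum hands-off control, under its original hypotheses, by one finite-dimensional minimization. The vanishing of the derivative at the minimizer gives the terminal condition, and the definition of $H$ gives optimality and uniqueness. The coercivity estimate bounds the adjoint independently of the horizon. Variation of constants then yields the turnpike inequality and the convergence to the two half-line solutions.
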